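\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{Cor}{COROLLARY}[section]
\numberwithin{equation}{section}

\title{The Horseshoe Cascade Estimator of Structured Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study a prior for normal means that we call the horseshoe cascade. The coordinates sit on a binary tree, and each local scale is its parent's scale times a half-Cauchy variable of scale $\rho$. The first coordinate thus has a horseshoe prior, the next two have horseshoe+ priors, and so on. The prior involves neither the sparsity nor the noise level, which is assumed known and at most one. At the critical value $\rho_*\approx0.130$, we prove that the posterior mean is minimax up to an absolute constant for every sparsity pattern, meaning a support given up to symmetries of the tree. The ratio to the minimax risk tends to one whenever the subtree spanned by the support is much larger than the support. For $\rho<\rho_*$, the whole posterior satisfies an oracle inequality at every signal, with a leading constant that tends to the optimal one as $\rho\uparrow\rho_*$. One fixed prior then attains the minimax $\ell_2$ rate, with no logarithmic loss, over all Besov bodies with smoothness $\alpha$ and integrability $q$ such that $\alpha>(1/q-1/2)_+$. In contrast, exchangeable priors, with any number of half-Cauchy layers, lose a factor of order $\log n$ on some patterns.
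\end{abstract}

\section{Introduction}

Suppose that $y_i\sim\Nor(\theta_i,\sigma^2)$ independently for $i=1,\dots,n$, where $\sigma\in(0,1]$ is known, and that $\theta$ is to be estimated under squared error. Let $l_0[s]$ be the class of nearly black vectors, those with at most $s$ non-zero entries. As $s\to\infty$ with $s=o(n)$, the minimax risk over $l_0[s]$ is $(2+o(1))\sigma^2s\log(n/s)$ \citep{donoho92}. The logarithm is the price of locating the signals.

That price depends on how the signals are arranged. If they fill one run of consecutive coordinates, a single location has to be found, and risk of order $\sigma^2(s+\log n)$ is attainable. An exchangeable prior cannot use this, since its risk is unchanged when the run is scattered.

The horseshoe prior of \citet{carvalho10} gives each $\theta_i$ a half-Cauchy local scale. \citet{bhadra17} multiplied this scale by a second half-Cauchy variable to obtain the horseshoe+. They conjectured that the second factor would sharpen the minimax bound, and asked whether Cauchy products of different orders could be combined into an adaptive estimator. The underlying question is what further layers can buy. For layers private to each coordinate, the known answer is discouraging. \citet{han26} shows that, with optimally tuned global scales, the horseshoe+ has slightly larger maximum risk than the horseshoe.

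Our aim is to show that Cauchy products of growing order give a large gain when their factors are shared. One completely specified prior then pays the minimax price of location for all arrangements of the signals on a binary tree at once. The logarithms of its scales form a branching random walk, and the exact minimax constant appears when that walk is critical.

Section~\ref{sec:share} reviews earlier work and Section~\ref{sec:prior} defines the estimator. Section~\ref{sec:theory} contains the main results. Writing $T(S)$ for the subtree spanned by a set $S$ of coordinates, they are as follows.
\begin{enumerate}
\item Below the critical scale, the posterior mean squared error at every $\theta$ is at most a constant times $\min_{S\ne\emptyset}\{\sigma^2|T(S)|+\sum_{i\notin S}\theta_i^2\}$. No bound on the signal size is needed, and we find the exact leading constant.
\item At the critical scale, the posterior mean has risk at most $\sigma^2\{(2\log2+\eps)|T(S)|+C_\eps|S|\}$ at every $\theta$ supported on $S$.
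\item No estimator can improve the order of this bound, or the constant $2\log2$, even if it knows $S$ up to the symmetries of a complete binary tree.
\end{enumerate}
Section~\ref{sec:app} applies these results to nearly black, clustered and smooth signals, and Section~\ref{sec:disc} discusses their limits.

\section{Private and shared scales}\label{sec:share}

In the usual one-group model, $\theta_i\sim\Nor(0,\tau^2\lambda_i^2)$ with independent local scales $\lambda_i$. The following results are the most relevant here.
\begin{enumerate}
\item \citet{pas14} obtained the minimax rate over $l_0[s]$ for the horseshoe, and \citet{ghosh17} obtained the exact constant for a class of priors with suitably chosen $\tau$. \citet{pas17} studied adaptation to unknown $s$.
\item With scales that decay deterministically along a basis, independent heavy-tailed priors adapt to smoothness up to logarithmic factors \citep{agapiou24,agapiou26}.
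\end{enumerate}
Optimal rates for structured signals have mostly come from model selection or blocking.
\begin{enumerate}
\item Penalized least squares adapts to general lists of supports \citep{birge01}, and so do the model selection priors of \citet{gao20}. \citet{castillo21} study priors that select a wavelet tree.
\item Block priors remove the logarithmic loss over Sobolev and H\"older classes \citep{gao16,hoffmann15}. Empirical Bayes thresholding, applied level by level, is rate optimal over Besov bodies \citep{johnstone05}.
\end{enumerate}

Passing scales down a tree is an established modelling idea. It appears in the hidden Markov trees of \citet{crouse98} and in the cascades of Gaussian scale mixtures of \citet{wainwright01}. Related constructions are the multiplicative gamma process \citep{bhattacharya11}, the grouped horseshoe \citep{xu16} and inherited local shrinkage \citep{schultz26}. Our contribution is the risk theory. We know of no earlier result that gives the sharp constant for all tree patterns, or an oracle inequality for a continuous cascade that is uniform in the signal size and the noise level.

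\section{The horseshoe cascade estimator}\label{sec:prior}

Arrange $1,\dots,n$ as a binary tree in which the parent of $i$ is $\lfloor i/2\rfloor$. Level $j\ge0$ consists of the nodes $2^j\le i<2^{j+1}$. With $\lambda_0=1$, the hierarchical model is
\begin{equation}\label{eq:model}
(\theta_i\mid\lambda)\sim\Nor(0,\lambda_i^2),\qquad
(\lambda_i\mid\lambda_1,\dots,\lambda_{i-1})\sim C^+(0,\rho\lambda_{\lfloor i/2\rfloor}),
\end{equation}
where the $\theta_i$ are conditionally independent and $C^+(0,b)$ is the half-Cauchy law of scale $b$. A scale at level $j$ is a product of $j+1$ half-Cauchy variables. The definition also makes sense for $n=\infty$.

Put $\kappa_i=\sigma^2/(\sigma^2+\lambda_i^2)$ and $\omega_i=1-\kappa_i$. Given $y$ and $\lambda$, the mean $\theta_i$ has law $\Nor(\omega_iy_i,\omega_i\sigma^2)$. The horseshoe cascade estimator is the posterior mean
$$
\hat\theta_i=\{1-\E(\kappa_i\mid y)\}\,y_i .
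$$

\subsection{Shrinkage profile}

Let $x_i=\log(\lambda_i/\sigma)$. The increments of $x$ along the edges are independent, with
$$
k(u)=\frac1{\pi\cosh(u-\log\rho)},\qquad
\int e^{zu}k(u)\,du=\frac{\rho^z}{\cos(\pi z/2)}\quad(|z|<1)
$$
as their density and moment generating function. The posterior density of $x$ is proportional to
\begin{equation}\label{eq:post}
\prod_{i=1}^n k(x_i-x_{\lfloor i/2\rfloor})\,\kappa_i^{1/2}\exp\{-\kappa_iy_i^2/(2\sigma^2)\}.
\end{equation}
The function $\log k$ is concave and $|(\log k)'|\le1$. Concavity lets us use the following form of the FKG inequality.

\begin{proposition}\citep{karlin80}.\label{prop:fkg}
Suppose a probability density on $\mathbb R^d$ is a product of positive functions of single coordinates and positive log-concave functions of differences of two coordinates. Then any two coordinatewise non-decreasing functions are non-negatively correlated. In particular, multiplying the density by a positive integrable non-decreasing function and renormalizing does not lower the mean of any bounded non-decreasing function.
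\end{proposition}

Thus raising one $|y_i|$ weakens the shrinkage of every coordinate. The bound on $(\log k)'$ limits this effect, however large $y_i$ is.

For $\rho<1$ define
\begin{equation}\label{eq:I}
m=e^{-I(\rho)}=\min_{0<z<1}\frac{\rho^z}{\cos(\pi z/2)},\qquad
\rho_*=\max_{0<z<1}\Big\{\frac{\cos(\pi z/2)}2\Big\}^{1/z}\approx0.130 .
\end{equation}
The minimum is attained at $t=(2/\pi)\arctan\{(2/\pi)\log(1/\rho)\}\in(0,1)$. The function $I$ is continuous and strictly decreasing, and $I(\rho_*)=\log2$.

These constants have a simple interpretation. A node $\ell$ generations below an active one has prior probability about $m^\ell$ of being active. Its observation therefore escapes shrinkage at about $\sigma\{2I(\rho)\ell\}^{1/2}$. There are $2^\ell$ such nodes, and at $\rho_*$ this is the universal threshold for $2^\ell$ observations. For $\rho>\rho_*$ the largest scale grows exponentially with the level \citep{biggins76}, so the infinite cascade does not live on $\ell_2$. We take $\rho\le\rho_*$ from now on.

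\section{Theoretical properties of the horseshoe cascade estimator}\label{sec:theory}

Throughout, $S$ is a finite non-empty set of nodes and $T(S)$ consists of $S$ and all its ancestors. We write $\theta_U$ for the restriction of $\theta$ to a set $U$. Constants $c,C>0$ depend only on $\rho$, and further dependence is shown by subscripts. They never depend on $n$, $\sigma$, $\theta$ or $S$. The dimension $n$ is finite unless stated otherwise. All proofs are in the Appendix.

\subsection{Shrinkage of the signals}

The first result holds for every data vector.

\begin{theorem}\label{th:signal}
Let $\rho\le\rho_*$ and $\eps>0$. For all $\sigma\le1$, $y$ and $S$,
$$
\sum_{i\in S}\E(\kappa_i\mid y)\,y_i^2\le\sigma^2\big[\{2I(\rho)+\eps\}|T(S)|+C_\eps|S|\big].
$$
\end{theorem}

Signals that share a path from the root thus pay for that path only once.

\subsection{Mean squared error}

\citet{bhadra17} compare priors by the squared bias of the posterior plus its variance. We average this criterion over the data and write
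$$
\MSE(\theta)=\E_\theta\int\norm{\vartheta-\theta}^2\,\Pi(d\vartheta\mid y).
$$
It bounds the risk of $\hat\theta$ and, by Markov's inequality, controls the contraction of the posterior.

\begin{theorem}\label{th:mse}
Let $\rho<\rho_*$ and $\eps>0$. For all $n\le\infty$, $\sigma\le1$, $\theta\in\ell_2$ and $S$,
$$
\MSE(\theta)\le\{2I(\rho)+\eps\}\,\sigma^2|T(S)|+C_\eps\big(\sigma^2|S|+\norm{\theta_{S^c}}^2\big).
$$
The constant $2I(\rho)$ cannot be lowered, even for the risk of $\hat\theta$ at vectors with one non-zero entry.
\end{theorem}

The proof uses $2m<1$. At the critical scale, a different argument covers the posterior mean at exactly sparse vectors.

\begin{theorem}\label{th:crit}
Let $\rho=\rho_*$ and $\eps>0$. For all $\sigma\le1$, all $S$ and all $\theta$ supported on $S$,
$$
\E_\theta\norm{\hat\theta-\theta}^2\le\sigma^2\big\{(2\log2+\eps)|T(S)|+C_\eps|S|\big\}.
$$
\end{theorem}

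\subsection{Minimaxity for every pattern}

In this subsection the tree is complete, so $n=2^J-1$. The \emph{pattern class} $\Theta(S)$ consists of the vectors supported on the image of $S$ under some automorphism of the rooted tree. Let
$$
R(S)=\inf_\delta\sup_{\theta\in\Theta(S)}\E_\theta\norm{\delta(y)-\theta}^2,
$$
where the estimator $\delta$ may depend on $S$.

\begin{theorem}\label{th:lower}
For every $\eps>0$ and every $S$,
$$
R(S)\ge\sigma^2\max\big\{|S|,\ (2\log2-\eps)|T(S)|-C_\eps|S|\big\}.
$$
\end{theorem}

In particular $R(S)\ge c\sigma^2|T(S)|$. Automorphisms preserve $|S|$ and $|T(S)|$, so the last three theorems give our main conclusion.

\begin{Cor}\label{cor:main}
Let $\sigma\le1$. At $\rho=\rho_*$, the ratio
$$
\sup_{\theta\in\Theta(S)}\E_\theta\norm{\hat\theta-\theta}^2\big/R(S)
$$
is bounded by an absolute constant. It tends to one as $|T(S)|/|S|\to\infty$, uniformly in $n$, $\sigma$ and $S$. For fixed $\rho<\rho_*$, the ratio $\sup_{\Theta(S)}\MSE(\theta)/R(S)$ is bounded, and its upper limit is at most $I(\rho)/\log2$.
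\end{Cor}

Private layers cannot achieve this. The next result covers the horseshoe, the horseshoe+ and independent Cauchy products of any order, with any prior on the global scale and on the order. Its second part also allows a separate global scale for each level.

\begin{theorem}\label{th:exch}
Let $\sigma=1$.
\begin{enumerate}
\item Let $S=T(S)$ have $s$ elements, where $s\to\infty$ and $s=o(n)$. Then $R(S)\asymp s$, but every permutation equivariant estimator has maximum risk at least $(2+o(1))s\log(n/s)$ on $\Theta(S)$.
\item Let $S$ be a path from the root to the last level. Then $R(S)\asymp\log n$. For large $n$, every estimator that is equivariant under permutations within levels has maximum risk at least $c\log^2n$ on $\Theta(S)$.
\end{enumerate}
\end{theorem}

\section{Applications to sparse and smooth signals}\label{sec:app}

If the ordering of the coordinates carries no information, the tree costs nothing in the leading minimax term. If the signals cluster, it gives a gain.

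\begin{Cor}\label{cor:sparse}
Let $\rho=\rho_*$, $\sigma\le1$ and $\eps>0$. For all $1\le s\le n$,
$$
\sup_{\theta\in l_0[s]}\E_\theta\norm{\hat\theta-\theta}^2\le\sigma^2\{(2+\eps)s\log(n/s)+C_\eps s\}.
$$
If $\theta$ is supported on $g\ge1$ runs of consecutive coordinates, of total length $s$, the risk is at most $C\sigma^2\{s+g\log(en/g)\}$.
\end{Cor}

So the critical cascade is asymptotically minimax over nearly black classes, with the exact constant and without knowing $s$.

Next take $n=\infty$, and regard the entries $\theta^{(j)}$ at level $j$ as wavelet coefficients. For $0<q\le\infty$ define the Besov body
$$
\mathcal B(\alpha,q,M)=\big\{\theta:\ 2^{j(\alpha+1/2-1/q)}\norm{\theta^{(j)}}_q\le M\text{ for all }j\ge0\big\}.
$$

\begin{Cor}\label{cor:besov}
Fix any $\rho<\rho_*$, for example $\rho=1/8$. For all $\alpha>(1/q-1/2)_+$, $M>0$ and $\sigma\le1$,
$$
\sup_{\theta\in\mathcal B(\alpha,q,M)}\MSE(\theta)\le C_{\alpha,q}\big(\sigma^2+M^{2/(2\alpha+1)}\sigma^{4\alpha/(2\alpha+1)}\big).
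$$
\end{Cor}

For $M\ge\sigma$ this is the minimax order in both $\sigma$ and $M$ \citep{donoho98}. The result includes the spatially inhomogeneous range $q<2$, and the prior is the same for all $\alpha$, $q$, $M$ and $\sigma$.

\section{Discussion}\label{sec:disc}

The question of \citet{bhadra17} about higher Cauchy products has a positive answer when the factors are shared. Each scale acts as a local parameter for its own coordinate and as a global parameter for its descendants. This adjusts for multiplicity within every subtree, without a point mass or a search over models. The posterior \eqref{eq:post} is Markov on the tree, so its marginals are given by $O(n)$ one-dimensional convolutions.

The results have limits. At $\rho_*$ we treat only the posterior mean at exactly sparse signals. The statements about the whole posterior and about approximate sparsity require $\rho<\rho_*$. The constants $C_\eps$ have not been optimized, and we claim no sharp constant for dense patterns or Besov bodies. Unknown variance, correlated designs and the multiple testing rule induced by the weights $\E(\omega_i\mid y)$ remain to be studied.

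\appendix
\section{Proofs of theorems}

\subsection{Preliminaries}

Divide $y$, $\theta$ and $\lambda$ by $\sigma$. The noise variance is then one, and the only trace of $\sigma$ is the starting value $x_0=\log(1/\sigma)\ge0$. Write $I=I(\rho)$, $\kappa(x)=1/(1+e^{2x})$ and $\omega=1-\kappa$. The likelihood ratio of $\Nor(0,1+e^{2x})$ to $\Nor(0,1)$ at $y_i$ is $L_i(x)=\kappa(x)^{1/2}\exp\{\omega(x)y_i^2/2\}$. It satisfies
\begin{equation}\label{eq:L}
\kappa(x)^{1/2}\le L_i(x)\le e^{y_i^2/2}\min(1,e^{-x},|y_i|^{-1}).
\end{equation}

Let $w_0=a,w_1,\dots$ be a random walk with step density $k$, and write $\mathrm E_a$ for its expectation. A tilde refers to the step density $e^{tu}k(u)/m$. By the choice of $t$, this density has mean zero and finite variance. For a non-negative function $F$ of the first $j$ steps,
\begin{equation}\label{eq:tilt}
\mathrm E_aF=m^j\,\tilde{\mathrm E}_a\big[Fe^{-t(w_j-a)}\big].
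\end{equation}
We use the ballot bound for centred walks of finite positive variance \citep[Section 2]{aidekon14}. For $a\le b$, $u\ge0$ and $j\ge1$, it states that
\begin{equation}\label{eq:ballot}
\tilde{\mathrm P}_a\Big(\max_{i\le j}w_i\le b,\ b-u-1\le w_j\le b-u\Big)\le C(1+b-a)(1+u)j^{-3/2}.
\end{equation}

A \emph{branch} $U$ is a node together with all its descendants. Let $Q_a$ be the prior law of $(x_i)_{i\in U}$ when the parent of the branch has value $a$. Put $\psi(x)=\min\{1,e^{(1+t)x/2}\}$, so that $\omega\le\psi$.

\begin{lemma}\label{lem:walk}
Let $\rho\le\rho_*$.
\begin{enumerate}
\item[(a)] For all real $a$, $b\ge0$ and $j\ge1$,
$$\mathrm E_a\Big[\psi(w_j);\ \max_{i\le j}w_i\le b\Big]\le Cm^je^{ta}(1+|a|)(1+b)^2j^{-3/2}.$$
\item[(b)] For every branch $U$ and $a\le0$, we have $\int\prod_{i\in U}\kappa_i^{1/2}\,dQ_a\ge\exp(-Ce^{ta/2})$.
\item[(c)] For $a\in[-1,0]$ and $\ell\ge1$, with probability at least $m^\ell e^{-C\sqrt\ell}$ the walk satisfies $w_1,\dots,w_\ell\le0$, $w_\ell\ge-1$ and $\sum_{j\le\ell}e^{tw_j/2}\le C$.
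\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:tilt}, use $e^{-tx}\psi(x)\le e^{-c|x|}$, and sum \eqref{eq:ballot} over the integers $u\ge0$.

(b) Let $A$ be the event that $x_i\le0$ throughout $U$. There are at most $2^{j-1}$ nodes at distance $j$ from the parent, and $m\le1/2$. By \eqref{eq:tilt},
$$
Q_a(A^c)\le\sum_{j\ge1}2^{j-1}m^je^{ta}\,\tilde{\mathrm P}_a(w\text{ first exceeds }0\text{ at step }j)\le e^{ta}/2 .
$$
On $A$ we have $\kappa_i^{1/2}\ge e^{-\omega_i}$, and (a) with $b=0$ gives $\int_A\sum_U\omega_i\,dQ_a\le Ce^{ta}(1+|a|)$. Now apply Jensen's inequality conditionally on $A$.

(c) The case $\ell=1$ is clear. Otherwise put $b=C_1\sqrt\ell$, with $C_1$ so large that Kolmogorov's inequality keeps the tilted walk within $b$ of its start for $\ell$ steps with probability at least $1/2$. Require that $w_1\in[-2b-1,-2b]$, that $|w_j-w_1|\le b$ for $1\le j<\ell$, and that $w_\ell\in[-1,0]$. Since $k(u)\ge ce^{-|u|}$, the first and last requirements have conditional probability at least $e^{-C\sqrt\ell}$. By \eqref{eq:tilt}, the middle one has probability at least $m^{\ell-2}e^{-tb}/2$. Finally, $\ell e^{-tb/2}\le C$.
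\end{proof}

For a branch $U$, let $\av\cdot_a$ be expectation under the probability measure proportional to $\prod_UL_i(x_i)\,dQ_a$. This is the posterior given that the parent has value $a$, and it depends on the data only through $y_U$.

To allow for an arbitrarily large parent, let $Q_\infty$ be the infinite measure under which the top node of $U$ has density $e^x$ and the other increments have density $k$. If $|U|\ge2$, then $\av\cdot_\infty$ is well defined. This follows from \eqref{eq:L}, applied to the top node and one child, and from
\begin{equation}\label{eq:J}
\iint e^{x}\min(1,e^{-x})\,k(x'-x)\min(1,e^{-x'})\,dx\,dx'<\infty .
\end{equation}
To check \eqref{eq:J}, bound $e^x\min(1,e^{-x})$ by $e^{x/2}$ and integrate first in $x$. If $|U|=1$, set $\av{\omega_i}_\infty=1$. For $a<a'$, both $k(x-a')/k(x-a)$ and $e^x/k(x-a')$ are non-decreasing in $x$. Proposition~\ref{prop:fkg} therefore gives
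\begin{equation}\label{eq:mono}
\av{\omega_i}_a\le\av{\omega_i}_{a'}\le\av{\omega_i}_\infty\qquad(i\in U).
\end{equation}

In proving the upper bounds we add to $S$ the root and every node with two children in $T=T(S)$. This leaves $T$ unchanged and at most doubles $|S|$. The tree $T$ then splits into $|S|$ downward paths, called \emph{segments}. Each segment ends at its only node in $S$. The parent of its first node lies in $S$, except that the segment $\{1\}$ starts from $x_0$. The complement of $T$ consists of \emph{side branches}, at most two for each node of $T$.

\subsection{Proof of Theorem \ref{th:signal}}

The function $\Phi(x)=\frac12\sum_{i\in S}\kappa_iy_i^2$ is non-increasing. By Proposition~\ref{prop:fkg}, its mean under \eqref{eq:post} can only rise if we replace $x_0$ by $0$ and delete the factors $\exp(-\kappa_iy_i^2/2)$ with $i\notin S$. On the whole tree, let
$$
d\mu=\prod_i\kappa_i^{1/2}\,dQ_0,\qquad Z(\eta)=\int e^{-\eta\Phi}\,d\mu .
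$$
For $0<\eta<1$, Jensen's inequality under $e^{-\Phi}d\mu/Z(1)$ gives
\begin{equation}\label{eq:Z}
(1-\eta)\,\E(\Phi\mid y)\le\log\{Z(\eta)/Z(1)\}.
\end{equation}

Let $A=\{x:x_i\ge-1\text{ for all }i\in S\}$. Both $\one_A$ and $e^{-\eta\Phi}$ are non-decreasing, and $\mu$ has mass at most one. By Proposition~\ref{prop:fkg},
$$
\int_Ae^{-\eta\Phi}\,d\mu\ge\mu(A)Z(\eta).
$$
Define $\Delta$ by $(1+e^2)e^{-2\Delta}=\eta$. Then $\kappa(x+\Delta)\le\eta\kappa(x)$ for $x\ge-1$. The log density of $\mu$ is $4$-Lipschitz in each coordinate, since a node meets at most three edges and one factor $\kappa^{1/2}$. Shifting the coordinates in $S$ by $\Delta$ therefore gives
$$
Z(1)\ge e^{-4\Delta|S|}\int_Ae^{-\eta\Phi}\,d\mu\ge e^{-4\Delta|S|}\mu(A)Z(\eta).
$$

It remains to bound $\mu(A)$, which does not involve $y$. Impose the event of Lemma~\ref{lem:walk}(c) on each segment, working down from the root. The lengths $\ell$ of the segments satisfy $\sum\ell=|T|$ and $\sum\sqrt\ell\le(|S||T|)^{1/2}$. On the resulting event $A$ holds, $x\le0$ on $T$, and $\sum_Te^{tx_i/2}\le C|S|$. Use $\kappa(x)^{1/2}\ge\exp(-e^{tx/2})$ on $T$, and Lemma~\ref{lem:walk}(b) on each side branch. This yields
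\begin{equation}\label{eq:muA}
\mu(A)\ge\exp\{-I|T|-C(|S||T|)^{1/2}\}.
\end{equation}
By \eqref{eq:Z},
$$
\sum_{i\in S}\E(\kappa_i\mid y)y_i^2\le\frac2{1-\eta}\big\{I|T|+C(|S||T|)^{1/2}+4\Delta|S|\big\}.
$$
Take $\eta$ small and use $(|S||T|)^{1/2}\le\eta|T|+|S|/\eta$. \qed

\subsection{Proof of Theorem \ref{th:mse}}\label{app:mse}

Put $\xi_i=\omega_i(1+y_i^2)$. This bounds the second moment of a posterior draw $\vartheta_i$ given $x$ and $y$. For a branch $U$, let $F_U(a)=\sum_{i\in U}\av{\xi_i}_a$. The first lemma controls the side branches. It uses a fractional moment, a device familiar from disordered systems \citep[see][]{derrida09}.

\begin{lemma}\label{lem:side}
Let $\rho<\rho_*$ and $\eps>0$. For all sufficiently large $B$ and $D$, uniformly over branches $U$ and vectors $\theta$,
$$
\E_\theta(F_U(\infty)-B)_++\E_\theta F_U(-D)\le\eps+C\norm{\theta_U}^2 .
$$
\end{lemma}

\begin{proof}
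\emph{Choice of constants.} Since $2m<1$, we can fix $p\in(0,1)$ and $\beta>0$ with
$$
\chi:=(me^{7\beta})^p<\tfrac12,\qquad m(e^{2\beta}-1)<\beta .
$$
Let $\gamma_0=(1-p)/4$ and $g_i=\exp\{1+(\frac12+\gamma_0)y_i^2\}$. As $p(1+2\gamma_0)<1$, we have $\E_\theta g_i^p\le C_0\exp(C_0\theta_i^2)$, with $C_0$ depending only on $p$. Fix $f>0$ with $\chi(2+f)<1$. Then fix $K>0$ so large that $\eta=C_0(e^{-K}/m)^p$ satisfies $\chi\{(1+\eta)(1+f)^2-1\}\le f$.

For $H\subset U$, let $T_H$ consist of $H$ and its ancestors in $U$. The sum $\Sigma_U=\sum_{H\ne\emptyset}\eta^{|H|}\chi^{|T_H|}$ satisfies $\Sigma_U=\chi\{(1+\eta)\prod_{U'}(1+\Sigma_{U'})-1\}$, where $U'$ ranges over the branches directly below the top node. By induction,
\begin{equation}\label{eq:count}
\Sigma_U\le f\quad\text{for every }U.
\end{equation}
Finally fix $\gamma\in(0,\gamma_0]$ so small that $\nu=3\gamma e^{2K}$ satisfies $\nu\le\min(\beta,\frac12)$ and $m(e^{\nu+2\beta}-1)\le\beta$.

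\emph{Reduction to a moment bound.} Let $G_i(x_i)=L_i(x_i)e^{\gamma\xi_i}$ and $N_a=\int\prod_UG_i\,dQ_a$. By \eqref{eq:L} and Lemma~\ref{lem:walk}(b), the normalizing constant of $\av\cdot_a$ is at least $\exp(-Ce^{ta/2})$ for $a\le0$. For $a=\infty$ it is at least $c$, as one sees by confining the top node to $[-1,0]$. Jensen's inequality gives
\begin{equation}\label{eq:FN}
\gamma F_U(a)\le\log N_a+Ce^{ta/2}\quad(a\le0),\qquad
\gamma F_U(\infty)\le\log N_\infty+C\quad(|U|\ge2).
\end{equation}

Call a node \emph{high} if $x_i>K$, and \emph{low} otherwise. At a high node we use $G_i(x)\le e^{-x}g_i$. For $x\le K$, a Gaussian integral gives
$$
\E_\theta G_i(x)\le e^{\gamma\omega(x)}(1-2\gamma e^{2x})^{-1/2}e^{C\theta_i^2}\le h(x)e^{C\theta_i^2},\qquad h(x)=\exp\{\nu e^{t(x-K)}\}.
$$
Let $A_H$ be the event that $H$ is the set of high nodes. Then
$$
N_a\le\sum_{H\subset U}W_H\prod_{i\in H}e^{-K}g_i,\qquad
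W_H=\int_{A_H}\prod_{i\in H}e^{K-x_i}\prod_{i\notin H}G_i(x_i)\,dQ_a .
$$
Let $\bar W_H$ be the same integral with $h$ in place of each $G_i$. The variable $W_H$ is independent of $(g_i)_{i\in H}$. Subadditivity and concavity of the $p$th power therefore give
\begin{equation}\label{eq:frac}
\E_\theta N_a^p\le e^{C\norm{\theta_U}^2}\sum_{H\subset U}(C_0e^{-pK})^{|H|}\,\bar W_H^p .
\end{equation}

\emph{Branches with no high node.} For any branch, put $\phi(a)=\int\prod_ih(x_i)\one\{x_i\le K\}\,dQ_a$. We claim that
\begin{equation}\label{eq:phi}
\phi(a)\le\exp\{\beta e^{t(a-K)}\}\ \text{ for }a\le K,\qquad \phi(a)\le e^{3\beta}\ \text{ for all real }a .
\end{equation}
Assume this for the branches below the top node, whose value we call $x$. After they are integrated out, the integrand is at most $\one\{x\le K\}\exp\{(\nu+2\beta)e^{t(x-K)}\}$. This is at most $e^{3\beta}$. By convexity it is also at most $1+(e^{\nu+2\beta}-1)e^{t(x-K)}$, whose mean is at most $1+\beta e^{t(a-K)}$. This proves \eqref{eq:phi} by induction.

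\emph{The cost of the high nodes.} Let $H\ne\emptyset$ and $a\le0$. By \eqref{eq:phi}, the factors $h$ on $T_H$ and the branches attached to $T_H$ contribute at most $e^{7\beta|T_H|}$. List the nodes of $H$ with ancestors first. Each adds a path of $\ell\ge1$ new nodes to the tree spanned by its predecessors. If $\ell\ge2$, the first new node is low and the last is high. The $\ell-1$ increments between them then have a positive sum, which has probability at most $m^{\ell-1}$. On the first path, all $\ell$ increments sum to more than $-a$, which has probability at most $e^{ta}m^\ell$. Different paths use different increments. Hence
$$
\bar W_H\le e^{ta}m^{|T_H|-|H|}e^{7\beta|T_H|}.
$$
Since $\bar W_\emptyset=\phi(a)$, equations \eqref{eq:count}, \eqref{eq:frac} and \eqref{eq:phi} give
$$
\E_\theta N_a^p\le e^{C\norm{\theta_U}^2}\{\exp(\beta e^{ta})+fe^{pta}\}.
$$
By \eqref{eq:FN} and Jensen's inequality, $\E_\theta F_U(-D)\le Ce^{-cD}+C\norm{\theta_U}^2$.

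For $a=\infty$ and $|U|\ge2$, first fix the values of the top node and one child. Repeat the path argument with these two nodes already in the tree, and then integrate over their values using \eqref{eq:J}. For every $H$, this gives $\bar W_H\le Cm^{|T_H|-|H|}e^{7\beta|T_H|}$. By \eqref{eq:count}, \eqref{eq:FN} and \eqref{eq:frac},
$$
\E_\theta\exp\{p\gamma F_U(\infty)\}\le Ce^{C\norm{\theta_U}^2}.
$$
It follows that $\E_\theta(F_U(\infty)-B)_+\le Ce^{-cB}+C\norm{\theta_U}^2$. The same bound is immediate if $U=\{i\}$, when $F_U(\infty)=1+y_i^2$.
\end{proof}

A constant cost for each side branch would spoil the leading term. The second lemma shows that most side branches hang from very small scales.

\begin{lemma}\label{lem:contact}
Let $\rho\le\rho_*$, $D>0$ and $0<\delta<1$. Consider a segment with $\ell$ nodes outside $S$. Let $V$ consist of these nodes and their side branches, and let $N$ count those of the $\ell$ nodes with $x_i>-D$. Then
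$$
\E_\theta\,\E(N\mid y)\le\delta\ell+C_{D,\delta}(1+\norm{\theta_V}^2).
$$
\end{lemma}

\begin{proof}
Constants in this proof may depend on $D$ and $\delta$. Since $N\le\ell$, we may assume that $\ell$ is large. Relabel the nodes $1,\dots,\ell$ from the top.

Condition on the values $a$ and $b$ of the two adjacent nodes of $S$. They enter the posterior on $V$ only through $k(x_1-a)k(b-x_\ell)$. Replace this factor by $e^{x_1+x_\ell}$. Since $|(\log k)'|\le1$, Proposition~\ref{prop:fkg} shows that the probability of $\{N\ge\delta\ell\}$ can only rise. Thus $\Pi(N\ge\delta\ell\mid y)\le Z'/Z$, where
$$
Z=\int e^{x_1+x_\ell}\prod_{i\in V}L_i(x_i)\,d\Lambda
$$
and $Z'$ is the same integral over $\{N\ge\delta\ell\}$. Under $\Lambda$, the value $x_1$ has Lebesgue measure and the increments within $V$ have density $k$.

We have $e^x\min(1,e^{-x})\le\min(1,e^{tx})$. Using the first bound at $x_1$ and the second at $x_\ell$ gives
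\begin{equation}\label{eq:ends}
\int e^{x_1+x_\ell}\prod_{j\in\{1,2,\ell\}}\min(1,e^{-x_j})\,d\Lambda\le m^{\ell-2}\int\min(1,e^{-x})e^{tx}\,dx\le Cm^\ell .
\end{equation}
In particular $Z$ is finite. Confining $x_1$ to $[-1,0]$ and arguing as for \eqref{eq:muA} gives $Z\ge m^\ell e^{-C\sqrt\ell}$ for every $y$.

First let $\theta_V=0$. Put $\zeta=\delta e^{-2D}/80$ and $\Omega=\{\sum_{j\le\ell}y_j^2\le(1+\zeta)\ell\}$. Fix $x$ and let the $z_j$ be independent standard normal variables. A change of measure and Chernoff's bound give
$$
\E_0\Big[\one_\Omega\prod_{i\in V}L_i(x_i)\Big]
=\P\Big\{\sum_{j\le\ell}(1+e^{2x_j})z_j^2\le(1+\zeta)\ell\Big\}
\le e^{\zeta^2\ell}\prod_{j\le\ell}(1+\zeta e^{2x_j}/2)^{-1/2}.
$$
If $N\ge\delta\ell$, at least $\delta\ell/2$ indices outside $\{1,2,\ell\}$ have $x_j>-D$. Their factors multiply to at most $\exp(-\zeta e^{-2D}\delta\ell/16)=e^{-5\zeta^2\ell}$. The factors at $1$, $2$ and $\ell$ are each at most $C\min(1,e^{-x_j})$. By \eqref{eq:ends}, $\E_0(\one_\Omega Z')\le Cm^\ell e^{-4\zeta^2\ell}$. Also $\P_0(\Omega^c)\le e^{-\zeta^2\ell/8}$. Hence $\E_0(Z'/Z)\le e^{-2c_1\ell}$ for some $c_1>0$ and all large $\ell$.

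Now let $\theta_V$ be arbitrary. If $\norm{\theta_V}^2\ge c_1\ell$, the lemma follows from $N\le\ell$. Otherwise the Cauchy--Schwarz inequality gives
$$
\E_\theta(Z'/Z)\le e^{\norm{\theta_V}^2/2}\{\E_0(Z'/Z)\}^{1/2}\le e^{-c_1\ell/2}.
$$
Therefore $\E_\theta\E(N\mid y)\le\delta\ell+\ell e^{-c_1\ell/2}$.
\end{proof}

\noindent\emph{The upper bound for finite $n$.} Write $y_i=\theta_i+z_i$. For $i\in S$,
$$
\E\{(\vartheta_i-\theta_i)^2\mid x,y\}=(z_i-\kappa_iy_i)^2+\omega_i\le(1+\eps)\kappa_iy_i^2+(1+1/\eps)z_i^2+1 .
$$
By Theorem~\ref{th:signal}, these coordinates contribute at most $(1+\eps)(2I+\eps)|T|+C_\eps|S|$.

For $i\notin S$ the same conditional expectation is at most $2\xi_i+2\theta_i^2$. If a side branch $U$ has parent $v$, its posterior given $x_v$ is $\av\cdot_{x_v}$. By \eqref{eq:mono},
\begin{equation}\label{eq:split}
F_U(x_v)\le F_U(-D)+(F_U(\infty)-B)_++B\one\{x_v>-D\}.
\end{equation}
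Likewise, for $i\in T\setminus S$,
$$
\xi_i\le Be^{-2D}+(1+y_i^2-B)_++B\one\{x_i>-D\}.
$$
Choose $B$, and then $D$, so large that Lemma~\ref{lem:side} applies, $\E_\theta(1+y_i^2-B)_+\le\eps+2\theta_i^2$ and $Be^{-2D}\le\eps$. Summing gives
$$
\E_\theta\sum_{i\notin S}\E(\xi_i\mid y)\le4\eps|T|+C\norm{\theta_{S^c}}^2+3B\,\E_\theta\sum_{i\in T}\Pi(x_i>-D\mid y).
$$
Apply Lemma~\ref{lem:contact} with $\delta=\eps/B$ to each segment. The sets $V$ are disjoint subsets of $S^c$, so the last term is at most $3\eps|T|+C_\eps(|S|+\norm{\theta_{S^c}}^2)$. Renaming $\eps$ proves the bound.

\medskip\noindent\emph{The infinite cascade.} As $2m<1$, the sum $\sum_i\lambda_i^t$ has finite prior mean, so the prior lives on $\ell_2$. All the laws $\P_\theta$ with $\theta\in\ell_2$ are equivalent, and hence equivalent to the marginal law of $y$. By martingale convergence, the posterior mean of a bounded function given $y_1,\dots,y_n$ converges $\P_\theta$-almost surely to its posterior mean given $y$. The first $n$ coordinates of the prior form the finite cascade. Apply the finite bound to $\min\{b,\sum_{i\le d}(\vartheta_i-\theta_i)^2\}$, let $n\to\infty$, and then let $b,d\to\infty$.

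\medskip\noindent\emph{Exactness of the constant.} Take $\sigma=1$, $0<\eps<2I$ and one non-zero entry $\theta_v=\{(2I-\eps)j\}^{1/2}$ at level $j$. By \eqref{eq:L} and Lemma~\ref{lem:walk}(b),
$$
\E(\omega_v\mid y)\le Ce^{y_v^2/2}\int\omega_v\prod_{i\ne v}L_i\,dQ_0 .
$$
The integral has mean $\int\omega_v\,dQ_0\le\int e^{tx_v}dQ_0=e^{-I(j+1)}$, while $y_v^2/2=(I-\eps/2)j+O_P(\sqrt j)$. So $\E(\omega_v\mid y)\to0$ in probability as $j\to\infty$. The risk of $\hat\theta$ is then at least $(1-o(1))(2I-\eps)j$, and $|T(\{v\})|=j+1$. \qed

\subsection{Proof of Theorem \ref{th:crit}}

Now $m=1/2$ and $\theta_{S^c}=0$. Put $\hat F_U(a)=\sum_{i\in U}y_i^2\av{\omega_i}_a^2$, which is non-decreasing in $a$. For a side branch $U$ with parent $v$, Jensen's inequality gives $\sum_U\hat\theta_i^2\le\E\{\hat F_U(x_v)\mid y\}$. Theorem~\ref{th:signal} and Lemma~\ref{lem:contact} hold at $\rho_*$. So the argument of Appendix~\ref{app:mse} applies with $\hat F_U$ in \eqref{eq:split}, once we show that
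\begin{equation}\label{eq:goal}
\sup_U\big\{\E_0(\hat F_U(\infty)-B)_++\E_0\hat F_U(-D)\big\}\to0\qquad\text{as }B,D\to\infty .
\end{equation}

Take a downward path of $j\ge4$ nodes starting at the top of $U$, and relabel them $1,\dots,j$. We claim that
\begin{equation}\label{eq:node}
\E_0\big[y_j^2\av{\omega_j}_\infty^2\big]\le C2^{-j}j^{-3/2}\log^2j .
\end{equation}

Let $Y=1+|y_1|+|y_2|$. By Lemma~\ref{lem:walk}(b), the measure $\prod_U\kappa_i^{1/2}dQ_\infty$ gives mass at least $c$ to $\{x_1,x_2\in[-1,0]\}$. Shift $x_1$ and $x_2$ by $1+\log Y$. This lowers the density by a factor of at most $(eY)^8$, and after the shift $\kappa_iy_i^2\le1$ for $i=1,2$. The normalizing constant of $\av\cdot_\infty$ is therefore at least $cY^{-8}\exp\{(y_1^2+y_2^2)/2\}$. By \eqref{eq:L},
$$
\av{\omega_j}_\infty\le\min\{1,\,We^{y_j^2/2}/|y_j|\},\qquad
W=CY^8\int\omega_j\prod_{i=1}^2\min(1,e^{-x_i})\prod_{i\in U\setminus\{1,2,j\}}L_i\,dQ_\infty .
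$$
The variable $W$ is independent of $y_j$.

For a standard normal $z$ and $b>0$, we have $\E\min(z^2,b^2e^{z^2})\le C\min(1,b)$. This is clear for $b\ge1/e$. For smaller $b$, split the integral at the point $u>1$ with $ue^{-u^2/2}=b$. The two parts are at most $Cb^2e^{u^2/2}/u$ and $Cue^{-u^2/2}$, and both equal $Cb$. Hence the left side of \eqref{eq:node} is at most $C\E_0\min(1,W)$.

Let $\Omega=\{|y_i|\le j\text{ for }2<i<j\}$, so that $\P_0(\Omega^c)\le C4^{-j}$. Put $\bar x=\max_{2<i<j}x_i$. A change of measure gives, for fixed $x$,
$$
\E_0\Big[\one_\Omega\prod_{i\in U\setminus\{1,2,j\}}L_i\Big]\le\min(1,je^{-\bar x})\le\sum_{r\ge0}e^{1-r}\one\{\bar x\le\log j+r\}.
$$
Under the prior, the conditional mean of $\omega_j$ given $x_{j-1}$ is at most $C\psi(x_{j-1})$. Integrate out $x_1$, using $e^{x_1}\min(1,e^{-x_1})\le1$. Then apply Lemma~\ref{lem:walk}(a) to the $j-3$ steps from $x_2=a$ to $x_{j-1}$, with barrier $b=|a|+\log j+r$. Since $Y$ is independent of the other observations and $\E_0Y^8<\infty$,
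$$
\E_0(W\one_\Omega)\le C2^{-j}j^{-3/2}\int\min(1,e^{-a})e^{ta}(1+|a|)(|a|+\log j)^2\,da\le C2^{-j}j^{-3/2}\log^2j .
$$
The integral converges because $0<t<1$. This proves \eqref{eq:node}.

Generation $j$ of $U$ has at most $2^{j-1}$ nodes. By \eqref{eq:mono} and \eqref{eq:node}, the generations after $j_0$ contribute at most $C\sum_{j>j_0}j^{-3/2}\log^2j$ to either expectation in \eqref{eq:goal}. This is small for large $j_0$. The first $j_0$ generations contribute at most a $\chi^2$ variable with fewer than $2^{j_0}$ degrees of freedom, which settles the first expectation. For the second, \eqref{eq:L} and Lemma~\ref{lem:walk}(b) give $\E_0\av{\omega_i}_{-D}\le C\int\omega_i\,dQ_{-D}\le Ce^{-tD}$. By the Cauchy--Schwarz inequality, each node of the first $j_0$ generations contributes at most $Ce^{-tD/2}$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

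The class $\Theta(S)$ contains a coordinate subspace of dimension $|S|$, so $R(S)\ge|S|$. For the other bound we use an area argument of the kind in \citet{nilesweed20}.

Call a node of $T=T(S)$ \emph{unary} if it has exactly one child in $T$. There are at least $|T|-2|S|$ unary nodes. Attach an independent fair bit to each, and exchange the two subtrees below the node when its bit is one. This defines a random automorphism. The paths to two distinct leaves of $T$ separate at a node that is not unary, and the corresponding digit of their binary addresses is never changed. So distinct leaves have disjoint sets of possible images.

Order the leaves of $T$, which all lie in $S$. Let $b_r$ be the bits on the path to leaf $r$ that are not on the path to an earlier leaf, and let $\ell_r$ be their number. Let $\vartheta$ equal $a_r=(2\ell_r\log2)^{1/2}$ at the image of leaf $r$, and zero elsewhere. All multiples of $\vartheta$ lie in $\Theta(S)$, and
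$$
\mathcal E:=\norm\vartheta^2=2\log2\sum_r\ell_r\ge2\log2\,(|T|-2|S|).
$$

Observe $y=\vartheta+z$. Given $b_1,\dots,b_{r-1}$, leaf $r$ has $2^{\ell_r}$ equally likely images. Using only the observations at those nodes, the conditional entropy of $b_r$ given $y$ and the earlier bits is at most
$$
\E\log\Big\{1+\sum_{j=2}^{2^{\ell_r}}e^{a_r(z_j-z_1)-a_r^2}\Big\}\le\E\log(1+e^{-a_rz_1})\le\log2+a_r .
$$
The first inequality is Jensen's, applied to $z_2,z_3,\dots$. By the chain rule, the mutual information $\mathcal I$ between $\vartheta$ and $y$ satisfies $2\mathcal I\ge\mathcal E-C(|S||T|)^{1/2}$.

Let $\mathrm{mmse}(u)$ be the Bayes risk for estimating $\vartheta$ from $\sqrt u\,\vartheta+z$. It is non-increasing and at most $\mathcal E$, and $2\mathcal I=\int_0^1\mathrm{mmse}(u)\,du$ \citep{guo05}. Thus $2\mathcal I\le(1-\eta)\mathcal E+\eta\,\mathrm{mmse}(1-\eta)$ for $0<\eta<1$. Taking the law of $\sqrt{1-\eta}\,\vartheta$ as a prior on $\Theta(S)$ gives
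$$
R(S)\ge(1-\eta)\,\mathrm{mmse}(1-\eta)\ge(1-\eta)\big\{\mathcal E-C\eta^{-1}(|S||T|)^{1/2}\big\}.
$$
Take $\eta$ small and use $(|S||T|)^{1/2}\le\eta^2|T|+|S|/\eta^2$. \qed

\subsection{Proof of Theorem \ref{th:exch}}

The orders of $R(S)$ follow from Theorems~\ref{th:crit} and \ref{th:lower}. The risk of an equivariant estimator is constant on orbits. In Part 1, its maximum over $\Theta(S)$ therefore equals its maximum over $l_0[s]$, and the bound of \citet{donoho92} applies.

In Part 2, the maximum equals that over all vectors with at most one non-zero entry in each level. On level $j$ use the prior of Appendix~\ref{app:lower} for a single node of that level, whose Bayes risk is at least $j-C$. Take these priors independent across levels. Their Bayes risks add up to at least $cJ^2$ for large $J$. \qed

\subsection{Proofs of Corollaries \ref{cor:sparse} and \ref{cor:besov}}

If $|S|=s$, level $j$ contains at most $\min(2^j,s)$ nodes of $T(S)$. Hence $|T(S)|\le s\log_2(n/s)+3s$. If $S$ consists of $g$ runs, its ancestors $d$ generations up number at most $2^{-d}s+2g$. For $d>\log_2(n/g)$ they all have index below $g$. Hence $|T(S)|\le2s+2g\log_2(n/g)+3g$. Theorem~\ref{th:crit} now gives Corollary~\ref{cor:sparse}.

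Corollary~\ref{cor:besov} rests on a standard fact of tree approximation \citep[see][]{cohen01}, whose short proof we include. For $N=2^J$ and $\theta\in\mathcal B(\alpha,q,M)$, there is a set $S$ with
$$
|T(S)|\le CN,\qquad\norm{\theta_{S^c}}^2\le C_{\alpha,q}M^2N^{-2\alpha}.
$$
Put the levels $0,\dots,J$ in $S$. For $q\ge2$ this suffices, because $\norm{\theta^{(j)}}_2\le M2^{-j\alpha}$. For $q<2$, also include the $\lfloor N/r^3\rfloor$ entries of largest magnitude in level $J+r$, for each $r\ge1$. These add at most $\sum_rN/r^2$ nodes to $T(S)$. Removing the $d$ largest entries of a vector $v$ leaves $\ell_2$ norm at most $(d+1)^{1/2-1/q}\norm v_q$. The remainder in level $J+r$ therefore has norm at most
$$
MN^{-\alpha}\,r^{3(1/q-1/2)}\,2^{-r(\alpha+1/2-1/q)},
$$
which is square summable in $r$.

Theorem~\ref{th:mse} gives $\MSE(\theta)\le C_{\alpha,q}(\sigma^2N+M^2N^{-2\alpha})$. Choose $N$ within a factor of two of $\max\{1,(M/\sigma)^{2/(2\alpha+1)}\}$. \qed

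\end{document}
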